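# The Couplings That Guarantee Strong Duality in Quadratic Problems with Separable Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonconvex quadratic problems whose inequality or equality constraints act on disjoint blocks of variables, can be diagonalized block by block, and satisfy Slater's condition. Strong duality is known to hold when sign changes turn the objective into a Z-matrix. We determine exactly which off-diagonal entries of the objective guarantee strong duality for every choice of the diagonal entries and right-hand sides.

The blocks must split into parts that interact through one linear form each, and the interaction between these forms must be a Z-matrix. The entries inside a part are unrestricted. If some constraint functions are required to be convex, one further case appears: a connected component that lies in two blocks, at least one of them convex. The condition can be verified in polynomial time. If it fails on a component that meets at least three blocks, then almost every choice of positive constraint weights gives a duality gap for a suitable objective diagonal and suitable right-hand sides.

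## 1 Introduction

Quadratic problems (QPs) with quadratic constraints are NP-hard even when no two constraints share a variable, as max-cut shows. It is therefore useful to recognize from the structure of a problem that its Lagrangian dual has no gap.

One line of results limits the number of constraints. The convexity theorem of Dines [2] leads to the S-lemma for one inequality [3] or one equality [4], and Polyak [5] treats two homogeneous constraints under a definiteness assumption. Hoang and Nguyen [6] recently showed that the upper image of three quadratic forms is convex when one of the forms is convex.

A second line allows any number of constraints and restricts signs. Zhang [7] and Kim and Kojima [8] prove exactness of the semidefinite relaxation for matrices with nonpositive off-diagonal entries (Z-matrices). Sojoudi and Lavaei [9] express the condition through the cycles of the sparsity graph. For non-overlapping constraints, Theorem 3 of Zazo's thesis [1] obtains the $\mathcal S$-property, with inequalities or equalities, when the constraints are diagonalized and the objective becomes a Z-matrix after sign changes.

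The closest recent work combines the two lines. Kojima, Kim and Arima show that exactness survives when subproblems are joined through their right-hand sides [10], or assembled along a sparsity graph with diagonal consistency conditions [11]. These are sufficient conditions. The tests in [12, 13, 14] are of another kind, since they also use the numerical diagonal data, and they are not comparable with ours.

The hypothesis of [1, Theorem 3] involves only the off-diagonal entries of the objective, and its conclusion holds whatever the diagonal data are. Our contribution is the weakest hypothesis with this property. Theorem 1 replaces the Z-matrix requirement by a strictly weaker condition and proves that the new condition is necessary. Hence it contains every criterion for this class that uses only the blocks and the off-diagonal entries, whether through signs, sparsity or magnitudes. It is not a sign condition: two objectives with the same complete sign pattern can fall on opposite sides.

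The sufficiency proof joins the square-root rounding of [7, 8] with the theorem of Dines, in the spirit of [10, 11], but across cuts of rank one. Most of the new work is in the necessity proof, which perturbs positive semidefinite matrices with a two-dimensional kernel. That technique is borrowed from the theory of the Colin de Verdière parameter [15]. Cuts of rank one are a weighted form of Cunningham's splits [16], and our verification algorithm adapts his closure procedure.

Section 2 states the problem, and Section 3 develops the characterization. Section 4 gives the verification algorithm and a hardness result, and Section 5 contains examples. The lemmas are proved in Appendix A.

## 2 Problem formulation

We minimize a quadratic function of $p$ variables subject to constraints
$$x_{B_i}^T\tilde A_ix_{B_i}+2\tilde b_i^Tx_{B_i}+c_i\trianglelefteq_i0,\qquad i\in\mathcal N=\{1,\dots,N\}.$$
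The *blocks* $B_1,\dots,B_N$ partition $\{1,\dots,p\}$, and each $\trianglelefteq_i$ is either $\le$ or $=$. As in [1, Theorem 3], we assume $\tilde b_i\in\operatorname{range}[\tilde A_i]$. An affine change of variables in each block then makes the constraints diagonal and removes their linear terms.

We add a homogenizing variable $x_0$, which forms the block $B_0=\{0\}$, and put $V=\{0,\dots,p\}$. The problem becomes
$$
\begin{aligned}
\min_{x\in\mathbb R^V}\quad& f(x)=x^TF_0x\\
\text{s.t.}\quad& g_i(x)=x^TQ_ix-r_i\trianglelefteq_i0\quad\forall i\in\mathcal N,\qquad x_0^2=1,
\end{aligned}
\tag{QP}
$$
where $x^TQ_ix=\sum_{j\in B_i}q_jx_j^2$ and $q_0=r_0=1$. All functions are even, so $x_0^2=1$ may be replaced by $x_0=1$.

Write $F_0=F+\operatorname{diag}(a)$, where $F$ has zero diagonal. We call $F$ the *coupling matrix*. Its row $0$ holds the linear terms of the objective. We call $(a,q,r)$ the *diagonal data* and the $q_j$ the *weights*. Submatrices are written $F[S,T]$, with $F[S]=F[S,S]$.

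**Assumption 1** (Slater's condition). *Every $g_i$ takes a negative value. If $\trianglelefteq_i$ is an equality, $g_i$ also takes a positive value.*

To include problems in which some constraints are known to be ellipsoidal, we fix a set $\mathcal E\subseteq\mathcal N$. Diagonal data are *admissible* if Assumption 1 holds and $Q_i\succeq0$ for $i\in\mathcal E$. The setting of [1, Theorem 3] is $\mathcal E=\emptyset$.

### 2.1 Dual formulation

Let $\Gamma$ be the set of $\lambda\in\mathbb R^N$ with $\lambda_i\ge0$ for every inequality. We use the matrix form of the $\mathcal S$-property [1, Lemma 1].

**Definition 1.** *(QP) has the $\mathcal S$-property if, whenever $f\ge\alpha$ on the feasible set, there is $\lambda\in\Gamma$ with*
$$F_0+\sum_{i\in\mathcal N}\lambda_i(Q_i-r_iQ_0)-\alpha Q_0\succeq0.\tag{1}$$

This says that there is no duality gap, and that the dual is attained when the optimal value is finite. The semidefinite relaxation is
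$$
\min_{X\succeq0}\ \operatorname{tr}[F_0X]\quad\text{s.t.}\quad \operatorname{tr}[Q_iX]\trianglelefteq_ir_i\quad\forall i\in\mathcal N,\qquad X_{00}=1.
\tag{SDP}
$$
If (1) holds, the value of (SDP) is at least $\alpha$. The converse holds when (SDP) has a positive definite feasible point, by conic duality [17].

## 3 Analysis of the $\mathcal S$-property

We first define the new class of coupling matrices and show how to round (SDP) for it. For a matrix outside the class, we then remove redundant variables and construct diagonal data for which the $\mathcal S$-property fails. Section 3.3 combines the two arguments.

The graph of $F$ has vertex set $V$ and an edge $jk$ whenever $F_{jk}\neq0$. A set $S\subseteq V$ is *connected* if it induces a connected graph. It is *balanced* if $DF[S]D$ is a Z-matrix for some diagonal $D$ with entries $\pm1$. By Harary's theorem [18], $S$ is unbalanced exactly when it contains a *frustrated* cycle, meaning one on which the product of the numbers $-F_{jk}$ is negative. The hypothesis of [1, Theorem 3] is that $V$ is balanced.

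**Definition 2.** *$F[S]$ is a* ported Z-matrix *if $S$ has a partition into parts $P_1,\dots,P_m$, each contained in one block, such that*
$$F[P_\mu,P_\nu]=\phi_{\mu\nu}\,u_\mu u_\nu^T\qquad(\mu\ne\nu)\tag{2}$$
*for some vectors $u_\mu\in\mathbb R^{P_\mu}$ and numbers $\phi_{\mu\nu}=\phi_{\nu\mu}\le0$.*

Each part communicates with the others only through its *port* $u_\mu^Tx_{P_\mu}$, and nothing is required of $F[P_\mu]$. Balanced sets correspond to singleton parts. The property passes to principal submatrices. It always holds when $S\subseteq B_0\cup B_i$, with parts $S\cap B_0$ and $S\cap B_i$, so the definition also covers problems with one constraint.

### 3.1 Rounding the relaxation

**Lemma 1.** *Let $C_1,C_2$ be diagonal matrices with disjoint supports, with $C_1\succeq0$. Let $H$ be symmetric, $X\succ0$ and $\varepsilon>0$. There is a vector $x$ with*
$$x^TC_kx=\operatorname{tr}[C_kX]\quad(k=1,2),\qquad x^THx<\operatorname{tr}[HX]+\varepsilon.$$

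**Lemma 2.** *Let $F[K]$ be a ported Z-matrix, and let $a$ and $q$ be arbitrary. For every $X\succ0$ indexed by $K$ and every $\varepsilon>0$, there is $x\in\mathbb R^K$ with*
$$x^TQ_i[K]x=\operatorname{tr}\big[Q_i[K]X\big]\quad(0\le i\le N),\qquad x^TF_0[K]x<\operatorname{tr}\big[F_0[K]X\big]+\varepsilon.\tag{3}$$

### 3.2 Constructing a duality gap

Let $K$ be connected and meet at least two blocks. A set $Z\subset K$ is *collapsible* if it lies in one block, $|Z|\ge2$, and $\operatorname{rank}F[Z,K\setminus Z]\le1$. We call $K$ *reduced* if it has no collapsible set.

**Lemma 3.** *Let $Z$ be collapsible in $K$, and let $z\in Z$ have a neighbor in $K\setminus Z$. Then $K'=(K\setminus Z)\cup\{z\}$ is connected and meets the same blocks as $K$. Moreover, $F[K']$ is a ported Z-matrix if and only if $F[K]$ is one. For a reduced set $K$, $F[K]$ is a ported Z-matrix if and only if $K$ is balanced.*

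It remains to study reduced unbalanced sets. The following matrices will serve as optimal dual matrices.

**Definition 3.** *Let $M=F[S]+\operatorname{diag}(d)\succeq0$ have a two-dimensional kernel. Let the columns of $W$ be a basis of the kernel, and let $v_j^T$, $j\in S$, be the rows of $W$. We call $M$ a* plane completion *of $S$ if three of the vectors $v_j\in\mathbb R^2$ are pairwise linearly independent. Its* support *is $\{j:v_j\ne0\}$, and its* lines *are the lines spanned by the nonzero $v_j$.*

For three pairwise independent vectors, the matrices $v_jv_j^T$ form a basis of the space $\mathbb S^2$ of symmetric $2\times2$ matrices. This makes plane completions stable under perturbation.

**Lemma 4.** *Let $M$ be a plane completion of $S$ with kernel basis $W$.*

1. *Every $T\supseteq S$ has a plane completion with a kernel basis whose rows on $S$ are arbitrarily close to those of $W$.*
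2. *If $\sum_j\delta_jv_jv_j^T=0$, there is a smooth curve of plane completions $M(t)$ of $S$, with smooth kernel bases $W(t)$, such that $M(0)=M$, $W(0)=W$ and $\dot M(0)=\operatorname{diag}(\delta)$.*

**Lemma 5.** *Let $c\in\{2,3\}$. A connected unbalanced set that meets at least $c$ blocks has a plane completion whose support meets at least $c$ blocks.*

The next lemma is the central step. Its proof shows that, in a suitably generic plane completion, the indices off any one line are joined to the remaining indices by a cut of rank at most one.

**Lemma 6.** *If the set in Lemma 5 is also reduced, the completion can be chosen so that, for each of its lines $L$, the set $\{j:v_j\notin L\}$ meets at least two blocks.*

Such completions yield counterexamples.

**Lemma 7.** *Suppose that some connected, reduced, unbalanced set meets at least three blocks. There is a nonzero polynomial $\pi$ with the following property. For all positive weights with $\pi(q_1,\dots,q_p)\ne0$, there are $a$ and $r>0$ for which the value of (SDP) is finite and strictly smaller than that of (QP).*

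**Lemma 8.** *Suppose that some connected, reduced, unbalanced set meets exactly two blocks, both with index in $\mathcal N\setminus\mathcal E$. Then the $\mathcal S$-property fails for some admissible diagonal data.*

### 3.3 Main result

**Theorem 1.** *Fix the blocks, the relations $\trianglelefteq_i$, the set $\mathcal E$ and the coupling matrix $F$. The following statements are equivalent.*

*(a) (QP) has the $\mathcal S$-property for all admissible diagonal data.*

*(b) For each connected component $K$ of the graph of $F$, either $F[K]$ is a ported Z-matrix, or $K$ meets exactly two blocks and at least one of them has its index in $\mathcal E$.*

*In particular, for $\mathcal E=\emptyset$, statement (a) holds if and only if $F$ is a ported Z-matrix. If (b) fails on a component that meets at least three blocks, then for almost all positive weights there are $a$ and $r>0$ that give a finite positive duality gap.*

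*Proof.* Assume (b) and fix admissible data. Each $g_i$ is an affine function of the squares $x_j^2$, $j\in B_i$. By Assumption 1 and continuity, it is negative at some positive values of these squares. For an equality it also takes a positive value at such a point, and therefore vanishes at one. Hence (SDP) has a positive definite diagonal feasible point, and positive definite matrices are dense in its feasible set.

Let $X\succ0$ be feasible. On each component $K$, Lemma 2 or Lemma 1 gives a vector that satisfies (3) for $X[K]$. The matrices $F_0$ and $Q_i$ have no entries between components. These vectors therefore form a feasible point of (QP), whose cost exceeds $\operatorname{tr}[F_0X]$ by an arbitrarily small amount at most. Thus $f\ge\alpha$ on the feasible set implies that the value of (SDP) is at least $\alpha$. Conic duality gives (1).

Now assume that (b) fails on a component $K$. Then $K$ is not contained in any $B_0\cup B_i$. Repeated use of Lemma 3 gives a connected, reduced, unbalanced subset that meets the same blocks. If there are at least three such blocks, Lemma 7 shows that (a) fails and proves the last assertion. Otherwise there are exactly two, both indexed in $\mathcal N\setminus\mathcal E$, and Lemma 8 applies.

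Finally, $F$ is a ported Z-matrix exactly when each component is one, since we may take $\phi_{\mu\nu}=0$ between components. $\square$

Singleton parts recover [1, Theorem 3].

**Remark 1.** If the weights are positive, the objective and the constraint can be diagonalized together on each part, and the port made nonnegative by sign changes. Sufficiency of (2) then also follows from the Z-matrix theorem, in a basis that depends on the objective. This argument can fail for indefinite weights, which Lemma 2 covers.

## 4 Verification and complexity

The following procedure decides condition (b) on a component $K$.

**Algorithm 1.**

1. Accept if $K$ meets one block, or exactly two blocks with at least one index in $\mathcal E$.
2. For all distinct $z,z',w\in K$ with $F_{zw}\ne0$:
   - Set $Z=\{z,z'\}$.
   - While some $j\in Z$ and $k\in K\setminus Z$ satisfy $F_{jk}F_{zw}\ne F_{jw}F_{zk}$, add $k$ to $Z$.
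   - If $Z$ lies in one block, delete $Z\setminus\{z\}$ from $K$ and restart step 2.
3. Accept if and only if $K$ is balanced.

**Proposition 1.** *Algorithm 1 decides condition (b) with $O(p^6)$ multiplications and comparisons of input entries.*

*Proof.* The index $w$ is never added. When the inner loop stops, $F_{jk}=(F_{jw}/F_{zw})F_{zk}$ across the cut, so a set $Z$ that lies in one block is collapsible.

Conversely, let $Z^*$ be collapsible. Choose $z,z'\in Z^*$ and $w\notin Z^*$ with $F_{zw}\ne0$. All $2\times2$ minors across this cut vanish, so the loop never leaves $Z^*$. Step 3 is thus reached exactly when $K$ is reduced, and Lemma 3 gives correctness.

There are at most $p$ deletions, $O(p^3)$ triples per deletion, and $O(p^2)$ pairs per triple. Balance is tested by propagating signs along a spanning tree. $\square$

A ported Z-matrix may have many entries of the wrong sign. Outside the class, one such entry is enough for hardness.

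**Proposition 2.** *(QP) is NP-hard even if every block has at most two variables, all constraints are unit balls (or all are unit spheres), and $F$ has only one positive entry above the diagonal.*

*Proof.* Take a graph $G$ without isolated vertices and orient its edges. Use a scalar block $t_v$ for each vertex and a block $z_e\in\mathbb R^2$ for each edge. With $s_v=(1+t_v)/2$, let
$$h=\sum_{e=(u,v)}\big(3s_u(1-z_{e1})+4s_v(1-z_{e2})\big)-\sum_vs_v .$$
Since $h$ is affine in each $t_v$, we may take $s$ binary. Minimizing the term of $e$ over the disc or circle gives $3s_u+4s_v-\sqrt{9s_u+16s_v}=2s_us_v$. Hence $-\min h$ is the stability number of $G$.

The only positive nonconstant coefficients of $h$ belong to the linear terms $\beta_vt_v$. Add a scalar block $t_*$, replace each $\beta_vt_v$ by $-\beta_vt_vt_*$, and add $\gamma(1+t_*)$ with $\gamma>\sum_v\beta_v$. Then $t_*=-1$ at every optimum, so the optimal value is unchanged. The coefficient of $t_*$ is now the only positive one. $\square$

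## 5 Examples

**Signs do not decide the question.** Take $B_1=\{1,2\}$, $B_2=\{3\}$, $\theta>0$ and
$$f=2x_1x_2-2x_3(x_1+x_2)-2x_0(x_1+\theta x_2+x_3)+\sum_ja_jx_j^2 .$$
The graph is complete, so it has no separating set, and the triangle $\{1,2,3\}$ is frustrated. The sign pattern does not depend on $\theta$.

For $\theta=1$, the block $B_1$ is a part with port $x_1+x_2$, and the $\mathcal S$-property holds for all admissible data. For $\theta\ne1$, the cut around $B_1$ has rank two. Then $V$ is reduced, and some ellipsoidal instance has a gap.

**Exceptional weights exist.** With the same blocks, let
$$f=2x_0(x_1+x_2)+2x_3(x_1-x_2)+\sum_ja_jx_j^2 .$$
Again $V$ is reduced and unbalanced. If $q_1=q_2$, however, a rotation of $(x_1,x_2)$ by $45^\circ$ preserves the constraint and turns the graph into a forest, which is balanced. There is then no gap for any $a$ and any admissible $r$. So "almost all" in Theorem 1 cannot be replaced by "all".

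## 6 Conclusions

For separable diagonal constraints under Slater's condition, Theorem 1 settles what the blocks and the off-diagonal entries can guarantee about the $\mathcal S$-property. Any criterion that certifies further instances must use the diagonal data. We have not classified the exceptional weights that appear in the second example.

## Appendix A. Proofs

**Proof of Lemma 1.** If $C_1=0$, append a coordinate on which $C_1$ and $X$ have diagonal entry $1$, with all other new entries zero. We may thus assume $c_1>0$, where $c_k=\operatorname{tr}[C_kX]$. Put $h=\operatorname{tr}[HX]+\varepsilon$ and
$$G=c_1C_2-c_2C_1,\qquad H'=c_1H-hC_1 .$$
Then $\operatorname{tr}[GX]=0$ and $\operatorname{tr}[H'X]<0$. By [2], the joint range of two real quadratic forms is a convex cone. Since $X$ is a sum of matrices $yy^T$, there is $x$ with $x^TGx=0$ and $x^TH'x<0$. If $x^TC_1x>0$, we scale $x$ so that $x^TC_1x=c_1$, and the claim follows.

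If $x^TC_1x=0$, then also $x^TC_2x=0$. Choose $j$ with $(C_1)_{jj}>0$ and increase $x_j^2$ by $sc_1/(C_1)_{jj}$. If $c_2\ne0$, choose also $k$ with $c_2(C_2)_{kk}>0$ and increase $x_k^2$ by $sc_2/(C_2)_{kk}$, keeping the sign of $x_k$. The two forms now equal $sc_1$ and $sc_2$, so $x^TGx=0$ still holds. For small $s>0$ we keep $x^TH'x<0$, and the previous case applies. $\square$

**Proof of Lemma 2.** Put $h_\mu=\operatorname{tr}\big[F_0[P_\mu]X[P_\mu]\big]$ and $s_\mu=(u_\mu^TX[P_\mu]u_\mu)^{1/2}$. By the Cauchy–Schwarz inequality and $\phi_{\mu\nu}\le0$,
$$\Psi:=\sum_\mu h_\mu+\sum_{\mu\ne\nu}\phi_{\mu\nu}s_\mu s_\nu\le\operatorname{tr}\big[F_0[K]X\big].$$

We treat the parts one at a time, keeping all $s_\nu\ge0$. The quantity $\Psi$ depends on part $\mu$ through $h_\mu-2\sigma s_\mu$, where $\sigma=-\sum_{\nu\ne\mu}\phi_{\mu\nu}s_\nu\ge0$. Let $Y=X[P_\mu]$ and $b=\theta Yu_\mu/s_\mu$ with $0<\theta<1$, or $b=0$ if $u_\mu=0$. Since $b^TY^{-1}b<1$,
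$$\tilde X=\begin{pmatrix}1&b^T\\b&Y\end{pmatrix}\succ0 .$$
Apply Lemma 1 to $\tilde X$, in variables $(t,y)$, with the forms $t^2$ and $\sum_{j\in P_\mu}q_jy_j^2$ and the objective $y^TF_0[P_\mu]y-2\sigma t\,u_\mu^Ty$. This objective has value $h_\mu-2\sigma\theta s_\mu$ at $\tilde X$. Taking $\theta$ close to $1$, we obtain $y$ with
$$\sum_{j\in P_\mu}q_jy_j^2=\sum_{j\in P_\mu}q_jX_{jj},\qquad y^TF_0[P_\mu]y-2\sigma|u_\mu^Ty|<h_\mu-2\sigma s_\mu+\varepsilon/m .$$

Choose the sign of $y$ so that $u_\mu^Ty\ge0$. Set $x_{P_\mu}=y$, and replace $(h_\mu,s_\mu)$ by $(y^TF_0[P_\mu]y,\ u_\mu^Ty)$. This raises $\Psi$ by less than $\varepsilon/m$. After $m$ steps, $\Psi=x^TF_0[K]x$ by (2). Each part lies in one block, so the equalities in (3) also hold. $\square$

**Proof of Lemma 3.** The cut has rank one and its row $z$ is nonzero. Hence there are numbers $\omega_j$, with $\omega_z=1$, such that $F_{jk}=\omega_jF_{zk}$ for $j\in Z$ and $k\in K\setminus Z$. Every outside neighbor of $Z$ is therefore adjacent to $z$, so $K'$ is connected. It clearly meets the same blocks.

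Given a representation (2) of $F[K']$, enlarge the part $P_\mu$ that contains $z$ by $Z$, and set $(u_\mu)_j=\omega_j(u_\mu)_z$ for $j\in Z$. This represents $F[K]$. The converse follows by restriction.

If $K$ is reduced, all parts in (2) are singletons, because a larger part would be collapsible. For singleton parts, (2) is equivalent to balance. $\square$

**Proof of Lemma 4.** Let the columns of $U$ be a basis of the range of $M$. For small symmetric $E$, the matrix $J(E)=U^T(M+E)U$ is positive definite. Define
$$\Phi(E)=W^TEW-W^TEU\,J(E)^{-1}U^TEW\in\mathbb S^2 .$$
This is the Schur complement of $J(E)$ when $M+E$ is written in the basis $(W,U)$. If $\Phi(E)=0$, then $M+E\succeq0$, with kernel basis $W-UJ(E)^{-1}U^TEW$.

The derivative of $\delta\mapsto\Phi(\operatorname{diag}\delta)$ at zero is $\delta\mapsto\sum_j\delta_jv_jv_j^T$, which is surjective. The implicit function theorem gives statement 2.

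For statement 1, give each index of $R=T\setminus S$ a large diagonal entry $\tau$. Then
$$E_\tau=F[S,R]\,(F[R]+\tau I)^{-1}F[R,S]\to0\qquad(\tau\to\infty).$$
The implicit function theorem gives $\delta_\tau\to0$ with $\Phi(\operatorname{diag}\delta_\tau-E_\tau)=0$. Add $\delta_\tau$ to the diagonal on $S$. The Schur complement onto $S$ of the resulting matrix is $M+\operatorname{diag}\delta_\tau-E_\tau$. So the matrix is positive semidefinite with a two-dimensional kernel, and it has a kernel basis whose rows on $S$ tend to those of $W$. $\square$

We will use the following form of the Perron–Frobenius theorem.

> (PF) If $M=F[S]+\operatorname{diag}(d)\succeq0$ and $S$ is connected and balanced, then a nonzero vector in $\ker M$ has no zero entry.

To see this, change signs so that $M$ is a Z-matrix. If $My=0$, then $|y|^TM|y|\le0$, so $M|y|=0$. A zero entry then forces all neighboring entries to vanish.

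**Proof of Lemma 5.** *Step 1: every unbalanced set has a plane completion.* A shortest frustrated cycle has no chord, since a chord would split it into two shorter cycles, one of them frustrated. Label the cycle $1,\dots,k$. After sign changes, $F_{j,j+1}<0$ for $j<k$ and $F_{k1}>0$.

If $k\ge4$, give the path $4,\dots,k$ a large diagonal. Its matrix is then an irreducible positive definite Z-matrix, so its inverse is entrywise positive. Let $\tilde F$ be the Schur complement onto $\{1,2,3\}$, with $\tilde F=F[\{1,2,3\}]$ if $k=3$. Then $\tilde F_{12}<0$, $\tilde F_{23}<0$ and $\tilde F_{13}>0$.

The product of these three entries is positive. They are therefore the off-diagonal entries of a matrix $\xi\xi^T$, where $\xi$ has no zero entry. Choose $d_1,d_2,d_3$ so that the Schur complement equals $\xi\xi^T$. The kernel then has dimension two, and the only linear relation among $v_1,v_2,v_3$ is $\sum_j\xi_jv_j=0$. These vectors are thus pairwise independent. Lemma 4 extends the completion from the cycle to the whole set.

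*Step 2: control of the support.* Let $H$ be an inclusion-minimal subset of the given set that is connected, unbalanced, and meets at least $c$ blocks. Let $M$ be a plane completion of $H$, with support $S$. By Lemma 4, it suffices to show that $S$ meets at least $c$ blocks. This is clear if $S=H$, so suppose that $j\in H\setminus S$.

Since $M\succeq0$, the restriction of a kernel vector to a connected component of $S$ is again a kernel vector. If $S$ were disconnected, it would have exactly two components, each carrying a one-dimensional kernel, and $M$ would have only two lines. So $S$ is connected. By (PF) it is unbalanced, and it therefore contains a cycle.

A connected graph with a cycle has at least three vertices whose individual removal leaves it connected. Indeed, it is either a cycle or has a spanning tree with at least three leaves. Let $k$ be such a vertex of $S$.

For $l\in H\setminus S$, row $l$ of $MW=0$ reads $\sum_{s\in S}F_{ls}v_s=0$. So if $l$ has a neighbor in $S$, it has at least two. It follows that $H\setminus\{k\}$ is connected.

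Some nonzero kernel vector of $M$ vanishes at $k$. It restricts to a kernel vector of $M[H\setminus\{k\}]$ that vanishes at $j$. By (PF), $H\setminus\{k\}$ is unbalanced. By minimality, $k$ must then be the only member of its block in $H$. There are three such vertices $k$, so $S$ meets at least three blocks. $\square$

**Proof of Lemma 6.** Call the set $K$. Among its plane completions whose support meets at least $c$ blocks, choose $M$ to maximize the number of pairs $j,l$ with $\det(v_j,v_l)\ne0$. Fix $k$ with $v_k\neq0$, and put
$$y_j=\det(v_k,v_j),\qquad Z=\{j:y_j\ne0\},\qquad\rho=\operatorname{rank}F[K\setminus Z,Z].$$
Then $y\in\ker M$, and $Z$ is the set of indices off the line of $v_k$. There are at least three lines, so $|Z|\ge2$. We show that $\rho\le1$. Since $K$ is reduced, $Z$ then cannot lie in one block.

Consider the spaces
$$\mathcal Y=\{z\in\mathbb R^K:\ \operatorname{supp}z\subseteq Z,\ F[K\setminus Z,Z]\,z_Z=0\},$$
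$$\Delta=\Big\{\delta\in\mathbb R^K:\ \operatorname{supp}\delta\subseteq Z\cup\{k\},\ \sum_j\delta_jv_jv_j^T=0\Big\}.$$
We have $\dim\mathcal Y=|Z|-\rho$ and $0\ne y\in\mathcal Y\cap\ker M$. Hence
$$\dim M\mathcal Y\le|Z|-\rho-1,\qquad\dim\Delta\ge|Z|-2 .$$
The map $\delta\mapsto\operatorname{diag}(\delta)y$ is injective on $\Delta$. If the image is zero, then $\delta$ vanishes on $Z$, and $\delta_kv_kv_k^T=0$ gives $\delta_k=0$.

For $\delta\in\Delta$, take the curve of Lemma 4 and set $y_j(t)=\det(v_k(t),v_j(t))$. Then $M(t)y(t)=0$. For small $t$, nonzero vectors and nonzero determinants stay nonzero. By maximality, zero determinants stay zero. Thus $y(t)$ is supported on $Z$, and the rows of $M(t)y(t)=0$ outside $Z$ show that $y(t)\in\mathcal Y$. Differentiating at $t=0$ gives
$$\operatorname{diag}(\delta)y=-M\dot y(0)\in M\mathcal Y .$$
Therefore $|Z|-2\le|Z|-\rho-1$, that is, $\rho\le1$. $\square$

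**Proof of Lemma 7.** Take the completion of Lemma 6 with $c=3$, and let $S$ be its support. Form the bipartite graph in which each $j\in S$ joins the line of $v_j$ to the block of $j$. Two lines do not cover all its edges, and neither do two blocks. By Lemma 6, a line and a block do not cover them either. König's theorem gives a matching of size three. So there are $j_1,j_2,j_3$ in distinct blocks $B_{i_1},B_{i_2},B_{i_3}$ whose vectors are pairwise independent.

Restrict $M$ and $W$ to $S$. Since $M\succeq0$, the columns of $W$ still span the kernel. Let $\mathcal I$ index the blocks that meet $S$, and put
$$R_i=\sum_{j\in B_i\cap S}q_jv_jv_j^T\qquad(i\in\mathcal I).$$
Let $\pi(q)$ be the determinant of $(R_{i_1},R_{i_2},R_{i_3})$ in the three-dimensional space $\mathbb S^2$. It is nonzero when $q_{j_1}=q_{j_2}=q_{j_3}=1$ and the other weights of these blocks vanish. Fix positive weights with $\pi(q)\ne0$.

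We may use the constraint $x_0^2=r_0$ with any $r_0>0$, because dividing all $r_i$ by $r_0$ only rescales the two optimal values. Set $r_i=\operatorname{tr}R_i>0$ for $i\in\mathcal I$, and choose $a$ on $S$ so that $F_0[S]=M-\operatorname{diag}(q_S)$.

First consider the problem restricted to $S$, with the constraints indexed by $\mathcal I$. Its feasible points satisfy
$$x^TF_0[S]x=x^TMx-\sum_{j\in S}q_jx_j^2\ \ge\ \beta:=-\sum_{i\in\mathcal I}r_i .$$
Equality requires $x=W\eta$ and $\eta^TR_i\eta=\operatorname{tr}R_i$ for all $i\in\mathcal I$. The $R_i$ span $\mathbb S^2$, so this would force $\eta\eta^T=I_2$, which is impossible. By compactness, the minimum is $\beta+\kappa$ for some $\kappa>0$. In contrast, the matrix $WW^T$ meets the relaxed constraints with equality and has cost $\beta$.

To include the other variables, set $a_j=\tau$ for $j\notin S$ and $r_i=\tau^{-2}$ for $i\notin\mathcal I$, and let $\tau\to\infty$. Extend $WW^T$ by one diagonal entry $r_i/q_j$ in each block that misses $S$, and by zeros elsewhere. This matrix is feasible for (SDP) and has cost $\beta+O(1/\tau)$.

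The feasible sets of (QP) are uniformly bounded. Along any sequence of feasible points whose costs are bounded above, $x_{V\setminus S}\to0$, and every limit of $x_S$ is feasible for the restricted problem. The lower limit of the optimal values is therefore at least $\beta+\kappa$. This gives a gap for large $\tau$. The value of (SDP) is finite because its feasible set is compact. $\square$

**Proof of Lemma 8.** Call the set $K$ and the blocks $B_1,B_2$, and take the completion $M$ of Lemma 6 with $c=2$. By that lemma, each block has vectors on at least two lines, and there are at least three lines in total. We can therefore choose two indices with independent vectors in each block, in such a way that the four vectors occupy at least three lines.

Let $\Pi_i\subset\mathbb S^2$ be the plane spanned by the two chosen matrices $v_jv_j^T$ of block $i$. The planes are distinct, so they meet in a line $\mathbb RR$. Choose $\Sigma\succ0$ with $\operatorname{tr}[R\Sigma]\ne0$, and choose nonzero $R_i\in\Pi_i$ with $\operatorname{tr}[R_i\Sigma]=0$. Then $R_1$ and $R_2$ are independent, since otherwise both would be multiples of $R$. Their orthogonal complement is $\mathbb R\Sigma$, which contains no matrix of rank one.

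Write $R_i=\sum_jq_jv_jv_j^T$ over the two chosen indices of $B_i$. The two weights have opposite signs, because $v_j^T\Sigma v_j>0$. Give the other indices of $B_1\cup B_2$ weight zero, and put $r_1=r_2=0$. In all remaining blocks take unit weights and $r_i=1$. These data are admissible.

Regard $Q_1,Q_2$ as matrices on $K$. On the closed cone in $\mathbb R^K$ defined by the two constraints,
$$x^T(M-Q_1-Q_2)x\ge0 .$$
Equality requires $x=W\eta$ with $\eta^TR_1\eta=\eta^TR_2\eta=0$, and hence $x=0$. So the form is at least $2\kappa\|x\|^2$ on the cone, for some $\kappa>0$. Set
$$F_0[K]=M-Q_1-Q_2-\kappa I,\qquad a_j=\tau\quad(j\notin K).$$
With $x'=x_{V\setminus K}$, every feasible point satisfies
$$f(x)\ge\kappa\|x_K\|^2-2\|F\|\,\|x_K\|\,\|x'\|+(\tau-\|F\|)\|x'\|^2,$$
which is nonnegative for large $\tau$.

If (1) held with $\alpha=0$, its principal submatrix $F_0[K]+\lambda_1Q_1+\lambda_2Q_2$ would be positive semidefinite. But its inner product with $W\Sigma W^T\succeq0$ equals $-\kappa\operatorname{tr}[W\Sigma W^T]<0$. The $\mathcal S$-property therefore fails. $\square$

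## References

[1] J. Zazo Ruiz, *Nonconvex Quadratic Problems and Games with Separable Constraints*, Ph.D. thesis, Universidad Politécnica de Madrid, 2017.

[2] L. L. Dines, "On the mapping of quadratic forms," *Bulletin of the American Mathematical Society*, vol. 47, pp. 494–498, 1941.

[3] V. A. Yakubovich, "S-procedure in nonlinear control theory," *Vestnik Leningrad University*, vol. 1, pp. 62–77, 1971.

[4] J. J. Moré, "Generalizations of the trust region problem," *Optimization Methods and Software*, vol. 2, pp. 189–209, 1993.

[5] B. T. Polyak, "Convexity of quadratic transformations and its use in control and optimization," *Journal of Optimization Theory and Applications*, vol. 99, pp. 553–583, 1998.

[6] T. N. Hoang and H. Q. Nguyen, "Hidden convexity of the joint range of three quadratic forms and applications," 2026, arXiv:2610.30706.

[7] S. Zhang, "Quadratic maximization and semidefinite relaxation," *Mathematical Programming*, vol. 87, pp. 453–465, 2000.

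[8] S. Kim and M. Kojima, "Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations," *Computational Optimization and Applications*, vol. 26, pp. 143–154, 2003.

[9] S. Sojoudi and J. Lavaei, "Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure," *SIAM Journal on Optimization*, vol. 24, pp. 1746–1778, 2014.

[10] M. Kojima, S. Kim, and N. Arima, "Separable QCQPs and their exact SDP relaxations," 2026, arXiv:2604.02968.

[11] M. Kojima, S. Kim, and N. Arima, "Local-to-global exactness of SDP relaxations for sparse QCQPs," 2026, arXiv:2606.21823.

[12] S. Burer and Y. Ye, "Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs," *Mathematical Programming*, vol. 181, 2020.

[13] A. L. Wang and F. Kılınç-Karzan, "On the tightness of SDP relaxations of QCQPs," *Mathematical Programming*, vol. 193, 2022.

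[14] G. Azuma, M. Fukuda, S. Kim, and M. Yamashita, "Exact SDP relaxations for quadratic programs with bipartite graph structures," *Journal of Global Optimization*, vol. 86, 2023.

[15] Y. Colin de Verdière, "Sur un nouvel invariant des graphes et un critère de planarité," *Journal of Combinatorial Theory, Series B*, vol. 50, pp. 11–21, 1990.

[16] W. H. Cunningham, "Decomposition of directed graphs," *SIAM Journal on Algebraic and Discrete Methods*, vol. 3, pp. 214–228, 1982.

[17] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

[18] F. Harary, "On the notion of balance of a signed graph," *Michigan Mathematical Journal*, vol. 2, pp. 143–146, 1953.
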